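# A Critical Step Size for On-Policy Natural Policy Gradient in Generic Ergodic Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— With exact relative value functions, Natural Policy Gradient (NPG) converges at rate $O(1/T)$ in irreducible average-reward MDPs for every step size $\beta$. We determine what happens when the values are estimated from on-policy batches of fixed length, no exploration is added, and actions without an estimate keep their probabilities. We consider tabular MDPs in which every policy is irreducible and no deterministic policy has tied action values. The critic is bounded and must rank a rarely tried action correctly on average, as clipped least-squares TD does for long enough batches. For every $\beta$, the iterates converge almost surely to the optimal policy. Their expected suboptimality, however, is $T^{-\min\{1,\beta_c/\beta\}+o(1)}$, for an explicit critical step size $\beta_c\in(0,\infty]$. The expected cumulative loss is asymptotically proportional to $(\log T)/\beta$ below $\beta_c$, and is polynomial in $T$ above it. Longer batches need not raise $\beta_c$.**

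## I. Introduction

Natural Policy Gradient [1], [2] is a basic method for policy optimization in Markov decision processes (MDPs). In the tabular setting it is a mirror descent method (MDM): each action probability is multiplied by $e^{\beta Q(s,a)}$ and renormalized. Murthy and Srikant [3] analyzed this update for irreducible average-reward MDPs. For exact values, rewards in $[0,1]$ and a uniform initial policy, their theorem gives

$$J^*-J^{\pi_T}\le \frac{\log|\mathcal A|}{\beta T}+\frac1{\Delta T},$$

where $\Delta$ compares the stationary distributions of different policies. This bound only improves as $\beta$ grows. They point out that the situation changes when values are learned from the policy's own trajectory, because a large step removes actions from the data. The step size therefore trades policy improvement against policy evaluation. They do not quantify this tradeoff.

We determine the tradeoff asymptotically, under the tabular assumptions stated in the abstract. Each iteration uses one on-policy batch of fixed length and redistributes probability only among the actions evaluated in that batch. We prove that

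$$\mathbb E\big[J^*-J^{\pi_T}\big]=T^{-\min\{1,\beta_c/\beta\}+o(1)},$$

$$\sum_{k<T}\mathbb E\big[J^*-J^{\pi_k}\big]=\begin{cases}(\Gamma/\beta+o(1))\log T,&\beta<\beta_c,\\ T^{1-\beta_c/\beta+o(1)},&\beta>\beta_c.\end{cases}$$

The constants $\beta_c$ and $\Gamma$ are given in (4) and (5), and neither depends on $\beta$. Thus the exponent in the exact-value bound survives persistent sampling noise precisely when $\beta\le\beta_c$. The results are asymptotic in $T$ for a fixed MDP and critic.

### A. Related Work

Exponential-weights updates for average-reward MDPs go back to [4]. For inexact critics, [3] and the recent work [5] bound the suboptimality in terms of the evaluation errors. Li and Lan [6] obtain $\tilde O(\epsilon^{-2})$ sample complexity without explicit exploration in discounted problems, using suitably tuned steps and evaluation lengths. Here the step size and batch length are constant, and the evaluation error never vanishes.

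Mei et al. show that on-policy NPG can commit to a wrong action [7], and that an exact value baseline restores almost sure convergence [8]. The ordinary softmax gradient converges almost surely for every constant step in bandits [9] and finite-horizon MDPs [10]. The closest result to ours is that of Baudry et al. [11]. For that gradient method on two-armed bandits, they find a step-size threshold, of the order of the gap, separating logarithmic from possibly polynomial regret. To our knowledge, an exact instance-wise threshold and exponent were not known for an on-policy gradient method in MDPs. The additional difficulty is that the advantage of an action can change sign as the policy changes at other states.

Our treatment of unevaluated actions is the "specialists" rule of [12]. The tendency of an unlucky action to stop being sampled is known as the hot stove effect [13]. We use adjustment coefficients and exponential tilting from ruin theory [14], and a self-similar process of Lamperti type [15].

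Section II gives the model. Section III presents the algorithm, the assumptions and the analysis, and then verifies the critic assumption for TD learning. Section IV concludes.

## II. Model and Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal A|\ge2$. A pair $(s,a)$ generates a next state with law $\mathbb P(\cdot|s,a)$ and a random reward in $[0,1]$ with mean $r(s,a)$. Throughout, **every stationary policy induces an irreducible chain**. The stationary distributions $d^\pi$ are then uniformly bounded away from zero. The average reward $J^\pi$, relative values and advantage satisfy

$$Q^\pi(s,a)=r(s,a)-J^\pi+\sum_{s'}\mathbb P(s'|s,a)V^\pi(s'),\quad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a),\quad A^\pi=Q^\pi-V^\pi .$$

The performance difference lemma [16] states that

$$J^\pi-J^{\pi'}=\sum_{s,a}d^\pi(s)\pi(a|s)A^{\pi'}(s,a).\tag{1}$$

The letter $\sigma$ denotes a deterministic policy. A *challenger* of $\sigma$ is a pair $i=(s,a)$ with $a\ne\sigma(s)$. It is *improving* if $A^\sigma(i)>0$ and *worsening* if $A^\sigma(i)<0$. By (1), switching to an improving challenger strictly increases the average reward. Conversely, if $J^{\sigma'}>J^\sigma$, then $\sigma'$ uses an improving challenger of $\sigma$.

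### A. Relationship to the Exact Update

A *batch* consists of $m$ consecutive transitions starting from a reference state $s^\circ$. A *critic* is a fixed measurable map from batches to pairs $(O,\widehat Q)$. Here $O$ is a subset of the state-action pairs occurring in the batch, and $\widehat Q:O\to\mathbb R$ is uniformly bounded. With $O_s=\{a:(s,a)\in O\}$, the update is

$$\pi_{k+1}(a|s)=\begin{cases}\pi_k(O_s|s)\,\dfrac{\pi_k(a|s)e^{\beta\widehat Q(s,a)}}{\sum_{b\in O_s}\pi_k(b|s)e^{\beta\widehat Q(s,b)}},&a\in O_s,\\[2mm] \pi_k(a|s),&a\notin O_s.\end{cases}\tag{2}$$

This is the update in Algorithm 2 of [3], with each missing value filled in by the soft average $\beta^{-1}\log\mathbb E_{b\sim\pi_k(\cdot|s)}[e^{\beta\widehat Q(s,b)}\mid b\in O_s]$. It is unaffected by the arbitrary additive constant in the relative values.

## III. On-Policy Average Reward MDM

**Algorithm 1** On-Policy Average Reward MDM

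Input: $\beta>0$, batch length $m$, a critic, and $\pi_0$ with full support

for $k=0,1,2,\dots$

1. From $s^\circ$, follow $\pi_k$ for $m$ steps and record the batch.
2. Continue with $\pi_k$ until the state is $s^\circ$.
3. Apply the critic to the batch and update by (2).

endfor

The algorithm uses one trajectory, and its iterations have uniformly bounded expected length. The sequence $(\pi_k)$ is a time-homogeneous Markov chain.

*Assumption 1 (no ties):* $A^\sigma(i)\neq0$ for every $\sigma$ and every challenger $i$ of $\sigma$. $\diamond$

By (1), there is then a unique optimal policy $\sigma^*$, and all its challengers are worsening. Moreover, $J^*-J^\pi$ is within constant factors of the total probability that $\pi$ gives to those challengers.

We next describe how the critic treats a rarely tried action. Let $i=(s,a)$ challenge $\sigma$. Put $D=\widehat Q(s,a)-\widehat Q(s,\sigma(s))$ if both pairs belong to $O$, and $D=0$ otherwise. Let $\mathbb P^t$ be the law of a batch that follows $\sigma$, except that it plays $a$ at time $t$ if $s_t=s$. Define a finite measure and its first moment by

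$$\nu_{\sigma,i}(\cdot)=\sum_{t<m}\mathbb P^t(s_t=s,\ D\in\cdot),\qquad \mu_\sigma(i)=\int D\,d\nu_{\sigma,i}.$$

*Assumption 2 (correct ranking on average):* $\mu_\sigma(i)A^\sigma(i)>0$ for every $\sigma$ and every challenger $i$ of $\sigma$. $\diamond$

Section III-B discusses both assumptions. Define the adjustment coefficient

$$\kappa_\sigma(i)=\sup\Big\{\kappa\ge0:\int\big(e^{-\kappa\,\mathrm{sgn}(A^\sigma(i))D}-1\big)\,d\nu_{\sigma,i}\le0\Big\}\in(0,\infty].\tag{3}$$

It is finite exactly when $D$ has the wrong sign with positive measure. By strict convexity, the integral is negative for $0<\kappa<\kappa_\sigma(i)$ and positive for $\kappa>\kappa_\sigma(i)$.

For a challenger $i=(s,a)$ of $\sigma^*$, let $\sigma_i$ be $\sigma^*$ switched to $a$ at $s$, and let $\bar\imath=(s,\sigma^*(s))$ be the displaced pair. Set

$$\beta_c=\min\Big\{\min_{\sigma\ne\sigma^*}\ \sum_{i\text{ improving for }\sigma}\kappa_\sigma(i),\quad \min_{i}\big[\kappa_{\sigma^*}(i)+\kappa_{\sigma_i}(\bar\imath)\big]\Big\},\tag{4}$$

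$$\Gamma=\sum_{i=(s,a)\text{ challenging }\sigma^*}\frac{d^{\sigma^*}(s)A^{\sigma^*}(i)}{\mu_{\sigma^*}(i)}.\tag{5}$$

The first term in (4) is the cost of *starvation*: all improving actions of a suboptimal policy are unlucky until they are hardly sampled. The second is the cost of *relapse*: after the optimal policy has been learned, one bad action recovers and suppresses the optimal one.

### A. Convergence Analysis of Algorithm 1

We first describe the chain near a deterministic policy and then control its passages between such policies. Next we bound the probability of becoming confident in a wrong policy. Finally, we construct trajectories that attain the exponent.

For $i=(s,a)$, write $p_i=\pi(a|s)$ and call $x_i=-\log p_i$ the *depth* of $i$. By (2), there is a constant $B>0$ such that

$$|x_i(k+1)-x_i(k)|\le B,\qquad \Pr\big(x_i(k+1)\ne x_i(k)\mid\pi_k\big)\le m\,p_i(k).\tag{6}$$

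Let $\sigma(\pi)$ choose a most likely action at each state. The *level* $u(\pi)$ is the least depth of a challenger of $\sigma(\pi)$, and $u_k=u(\pi_k)$. Then

$$c\,\mathbb 1\{\sigma(\pi)\ne\sigma^*\}\le J^*-J^\pi\le Ce^{-u(\pi)}+\mathbb 1\{\sigma(\pi)\neq\sigma^*\}.\tag{7}$$

Fix

$$0<\gamma<\bar\gamma:=\min\Big\{\beta_c/\beta,\ 1+\min_i\kappa_{\sigma^*}(i)/\beta\Big\}.$$

Choose finite exponents $\theta_\sigma(i)\in(0,\kappa_\sigma(i)/\beta)$ such that, for all $\sigma\ne\sigma^*$ and all challengers $j$ of $\sigma^*$,

$$\sum_{i\text{ improving for }\sigma}\theta_\sigma(i)\ge\gamma,\qquad\theta_{\sigma^*}(j)+\theta_{\sigma_j}(\bar\jmath)\ge\gamma,\qquad1+\theta_{\sigma^*}(j)\ge\gamma.\tag{8}$$

We write $\theta_i$ when the policy is clear.

For a large constant $M_0>1+B$, let $\mathcal R_\sigma$ be the set of policies in which every challenger of $\sigma$ has depth greater than $M_0$. In $\mathcal R_\sigma$ the actions of $\sigma$ have depth less than $1$. A policy outside all these sets is *mixed*. By (6), the chain cannot pass from one set to another without visiting a mixed policy.

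An *epoch at $\sigma$* is a maximal time interval spent in $\mathcal R_\sigma$. Its *exit* is the next time index, and its *height* is the supremum of the level over the interval.

Positive constants $c,C$ may depend on the MDP, the critic, $\beta$ and the choices above. In Lemmas 1–6 they do not depend on the initial policy.

*1) Behavior Near a Deterministic Policy:* Let $\varepsilon$ denote the total probability of the challengers of $\sigma$.

**Lemma 1.** *Let $\pi_k\in\mathcal R_\sigma$ and let $i$ be a challenger.*

*(a) The probability that the batch contains $i$ and a further occurrence of any challenger is $O(p_i\varepsilon)$.*

*(b) On the event that $i$ occurs once and no other challenger occurs, the law of $D$ has density $(1+O(\varepsilon))p_i$ with respect to $\nu_{\sigma,i}$. On this event $x_i$ changes by $-\beta D+O(\varepsilon)$, and no other challenger moves.*

*Consequently, for fixed real $t_i$, a set $I$ of challengers and $Y=\exp(\sum_{i\in I}t_ix_i)$,*

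$$\mathbb E[Y_{k+1}/Y_k\mid\pi_k]-1=\sum_{i\in I}p_i\Big(\int(e^{-t_i\beta D}-1)\,d\nu_{\sigma,i}+O(\varepsilon)\Big).\tag{9}$$

*Proof.* Part (a) is a union bound over two time indices. In (b), the product of the action probabilities along the batch lies between $p_i(1-\varepsilon)^{m-1}$ and $p_i$. With $q=\pi_k(\sigma(s)|s)$, update (2) gives

$$p_i(k+1)=\frac{p_i(p_i+q)}{p_i+qe^{-\beta D}},\tag{10}$$

which equals $p_ie^{\beta D}(1+O(\varepsilon))$. Equation (9) follows because $Y_{k+1}/Y_k$ is bounded and equals $1$ when no member of $I$ occurs. $\square$

**Lemma 2.** *For $M_0$ large enough, the following hold in an epoch at $\sigma$, up to its exit.*

*(a) The process $\exp(\sum_{i\in I}\theta_ix_i)$ is a supermartingale for every set $I$ of improving challengers. So is $e^{-\theta_ix_i}$ for every worsening challenger $i$.*

*(b) The expected time that a given challenger spends at depth at most $h$ is at most $Ce^h$.*

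*(c) If there is an improving challenger, the epoch is almost surely finite.*

*Proof.* For the exponents in (a), the integrals in (9) are strictly negative by (3). Taking $M_0$ large absorbs the $O(\varepsilon)$ terms and proves (a).

For an integer $j\ge0$, consider $\min\{1,e^{\theta_i(x_i-j-1)}\}$ if $i$ is improving, and $\min\{1,e^{-\theta_i(x_i-j)}\}$ if it is worsening. This is a $[0,1]$-valued supermartingale. Its drift is at most $-ce^{-j}$ when $x_i\in[j,j+1]$. The expected time in that interval is therefore at most $Ce^j$, and summing over $j\le h$ proves (b).

By (a), an improving challenger has almost surely bounded depth during the epoch. Together with (b), this proves (c). $\square$

The next lemma shows that the simultaneous recovery of two bad actions costs more than two separate recoveries. This is why (4) contains only relapses through a single action.

**Lemma 3.** *Let $M_0$ be large enough, and start in $\mathcal R_{\sigma^*}$ at level at least $H$. For challengers $i\ne j$ and $y\ge0$, the probability that the epoch has an exit at which $x_i\le M_0$ and $x_j\le y$ is at most*

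$$C\exp\big(-\theta_iH-(1+\theta_j)(H-y)\big).$$

*Proof.* Fix one challenger and drop its index. Consider the continuous-time process $P_t$ on $(0,\infty)$ with generator

$$\mathcal Lf(p)=p\int\big(f(pe^{\beta D})-f(p)\big)\,d\nu.$$

The logarithm of its jump chain is a random walk with negative drift, so the process does not explode. Put $\rho=\nu(\mathbb R)$ and $\zeta=\rho^{-1}\int e^{\theta\beta D}d\nu<1$. Let $U(t)=\mathbb E_1[P_t^{1+\theta}]$. Summing over holding intervals gives

$$\int_0^\infty U(t)\,dt=\rho^{-1}\sum_{n\ge0}\zeta^n<\infty.$$

By scaling, $w(p,t):=\mathbb E_p[P_t^{1+\theta}]=p^{1+\theta}U(pt)$. Conditioning on the first jump gives

$$U(t)=e^{-\rho t}+\int_0^te^{-\rho(t-v)}\Big[\int e^{(1+\theta)\beta D}\,U(e^{\beta D}v)\,d\nu\Big]dv.$$

The bracket is integrable in $v$. Hence $U$ is positive, bounded and continuous, and tends to zero. The bracket is then continuous, and differentiating yields $\partial_tw=\mathcal Lw$.

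Now define $F(p,q)=\int_0^\infty w_i(p,t)w_j(q,t)\,dt$. Integrating $\partial_t(w_iw_j)$ shows that

$$(\mathcal L_i+\mathcal L_j)F=-p^{1+\theta_i}q^{1+\theta_j}.$$

With $z=p/(p+q)$, we also have

$$F(p,q)=\frac{p^{1+\theta_i}q^{1+\theta_j}}{p+q}\,G(z),\qquad G(z)=\int_0^\infty U_i(zt)\,U_j((1-z)t)\,dt.$$

The function $G$ is positive and continuous on $[0,1]$. For $z\ge1/2$, this follows by substituting $v=zt$ and using dominated convergence, and the other case is symmetric. Thus $F$ is within constant factors of $p^{\theta_i}q^{\theta_j}\min\{p,q\}$, and $\log F$ is uniformly continuous in $(\log p,\log q)$.

For $F_k=F(p_i(k),p_j(k))$, Lemma 1 therefore gives

$$\mathbb E[F_{k+1}/F_k\mid\pi_k]-1=-(p_i+p_j)\big(1/G(z)+o(1)\big),$$

uniformly as $\varepsilon\to0$. For large $M_0$, $F_k$ is a supermartingale up to the exit. Initially it is at most $Ce^{-(1+\theta_i+\theta_j)H}$. On the stated event its exit value is at least $ce^{-(1+\theta_j)y}$. The maximal inequality completes the proof. $\square$

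*2) Passages Between Deterministic Policies:* We use the following *steering* observation. Fix $M>M_0$. Suppose that the actions of $\sigma$ have depth less than $M$, and that every challenger $i$ of depth less than $M$ satisfies $\nu_{\sigma,i}(D<0)>0$. Then, with probability at least $c$, all these challengers reach depth at least $M$ within $C$ iterations, while no other challenger moves.

To see this, take $\eta>0$ small. A batch that follows $\sigma$ except for one use of such an $i$, and gives $D\le-\eta$, has probability at least $e^{-Mm}\nu_{\sigma,i}(D\le-\eta)>0$. By (10), it increases $x_i$ by at least a positive constant and transfers the released probability to the action of $\sigma$. A bounded number of such batches suffices.

**Lemma 4.** *The total number of mixed iterations, and hence the number of epochs, has an exponential tail. For $h\ge0$, the number $N_h$ of iterations with $u_k\le h$ satisfies*

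$$\mathbb EN_h\le Ce^h,\qquad\Pr(N_h>t)\le2\exp(-cte^{-h}).$$

*Almost surely, $\pi_k\to\sigma^*$.*

*Proof.* By Lemma 2(a), we can choose $M$ so that, starting at level at least $M$, with probability at least $1/2$ no worsening challenger reaches depth $M_0$ or less up to the exit.

From an arbitrary policy, let $\sigma$ be the best deterministic policy that uses only pairs of depth less than $M$. Its challengers of depth less than $M$ are worsening, so steering applies by Assumption 2. After steering, with probability at least $1/2$, one of two things happens. Either $\sigma=\sigma^*$ and the epoch never ends, or the epoch ends with an improving challenger at depth at most $M_0$. In the second case, repeating the construction selects a strictly better policy.

There are finitely many deterministic policies. Hence, from any start, with probability at least $c$ there are at most $C$ mixed iterations in the entire future. The strong Markov property gives the exponential tail.

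Summing Lemma 2(b) over epochs gives $\mathbb EN_h\le Ce^h$. Markov's inequality and the strong Markov property give the tail of $N_h$. Finally, there is almost surely a last, infinite epoch. It is at $\sigma^*$ by Lemma 2(c), and $u_k\to\infty$ because every $N_h$ is finite. $\square$

While the level is low, deep actions are nearly frozen.

**Lemma 5.** *Fix $h,g\ge0$. With probability at least $1-Ce^{-cg^2}$, the following holds for all $k<k'$ and all pairs $i$: if the level is at most $h$ throughout $[k,k')$, then*

$$\big|\max\{x_i(k'),h\}-\max\{x_i(k),h\}\big|\le g.$$

*Proof.* We may assume that $g$ is large, and in particular that $g\ge3B$. Call an iteration exceptional if its level is at most $h$ and a pair of depth at least $h+g/3$ moves. By (6) and Lemma 4, from any start an exceptional iteration occurs with probability at most $Ce^{-g/3}$. By the strong Markov property, more than $g/(3B)$ of them occur with probability at most $Ce^{-cg^2}$.

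On $[k,k']$, the quantity $\max\{x_i,h+g/3+B\}$ changes only at exceptional iterations, by at most $B$ each time. Its total change is therefore at most $g/3$. It exceeds $\max\{x_i,h\}$ by an amount in $[0,2g/3]$, which proves the claim. $\square$

**Lemma 6.** *Let $n=|\mathcal A|^{|\mathcal S|}$. The probability that more than $jn$ epochs reach level $h$ is at most $(Ce^{-ch})^j$.*

*Proof.* For a value $v\le J^*$, put

$$\Psi(\pi)=\min_{\sigma':J^{\sigma'}\ge v}\ \max_s\ x_{(s,\sigma'(s))}.$$

We first show that if initially $\Psi\le M_0$, then $\sup_k\Psi(\pi_k)$ has an exponential tail. A mixed iteration increases $\Psi$ by at most $B$. In an epoch at $\sigma$ with $J^\sigma\ge v$, we have $\Psi\le1+B$ up to the exit.

Consider an epoch with $J^\sigma<v$ that starts at $\Psi=y$, with the minimum attained by $\sigma'$. One pair of $\sigma'$ is improving for $\sigma$. By Lemma 2(a), the height exceeds $y+g$ with probability at most $e^{-cg}$. If it does not, Lemma 5 with $h=y+g$ keeps all pairs of $\sigma'$ at depth at most $y+2g$, outside an event of probability $Ce^{-cg^2}$.

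Thus the maximal increase of $\Psi$ over each epoch or mixed iteration has a uniform conditional exponential tail. The number of these pieces has an exponential tail by Lemma 4. A Chernoff bound for the first $\lceil\eta h\rceil$ pieces, with $\eta$ small, gives $\Pr(\sup_k\Psi(\pi_k)\ge h)\le Ce^{-ch}$.

Now suppose that an epoch at $\sigma$ has just reached level $h$. By Lemma 2(a), except with probability $Ce^{-ch}$, it either never ends or ends with an improving challenger at depth at most $M_0$. In the latter case, let $v>J^\sigma$ be the value of the switched policy, so that $\Psi\le M_0$ at the exit. In any epoch at a policy of value less than $v$, the level is at most $\Psi$. Hence the probability that a next epoch reaching level $h$ exists, and is not at a strictly better policy, is at most $Ce^{-ch}$.

Among $n$ consecutive passages between such epochs, at least one is not an improvement. The strong Markov property finishes the proof. $\square$

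*3) The Probability of a Confident Mistake:*

**Lemma 7.** *For every $\gamma<\bar\gamma$ and fixed $\pi_0$, there is $C$ such that, for all $\ell\ge0$,*

$$\Pr\big(\exists k:\ \sigma(\pi_k)\ne\sigma^*,\ u_k\ge\ell\big)\le Ce^{-\gamma\ell}.$$

*Proof.* The event does not involve $M_0$, and $\gamma<\bar\gamma$ is arbitrary. It therefore suffices to prove the bound $e^{-\gamma\ell+o(\ell)}$. We assign a cost to each epoch and show that the event forces a large total cost.

*Costs.* Let $H_e$ be the minimum of $\ell$ and the height of epoch $e$. If $e$ is at $\sigma\ne\sigma^*$ and starts with depths $x^e$, set

$$f_e(z)=\sum_{i\text{ improving for }\sigma}\theta_\sigma(i)\,\mathbb 1\{x_i^e<z<H_e\}.$$

If $e$ is a finite epoch at $\sigma^*$, let $i_e$ be a challenger of least depth at its exit. Let $y_e$ be the least depth of the other challengers at that time, with $y_e=\infty$ if there are none. Set

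$$f_e(z)=\big(\theta_{\sigma^*}(i_e)+\gamma\,\mathbb 1\{y_e<z\}\big)\,\mathbb 1\{z<H_e\}.$$

The cost is $Z_e=\int_0^\ell f_e(z)\,dz$. Infinite or nonexistent epochs have cost zero. For large $\ell$,

$$\mathbb E[\exp(Z_e)\mid\text{the past at the start of }e]\le C\ell^2.\tag{11}$$

Indeed, at $\sigma\neq\sigma^*$, Lemma 2(a) bounds the probability of reaching level $H$ by $\exp(-\sum_i\theta_\sigma(i)(H-x_i^e)_+)$, where the sum is over improving challengers. Summing over the values $H=\lfloor H_e\rfloor$ gives (11).

At $\sigma^*$, fix the values of $H=\lfloor H_e\rfloor$, $i=i_e$ and $y=\lceil\min\{y_e,\ell\}\rceil$. From the first time the level reaches $H$, apply Lemma 3 if $y<H$, and Lemma 2(a) otherwise. By (8), these values have probability at most $C\exp(-\theta_iH-\gamma(H-y)_+)$. Summing over them gives (11).

*Regularity.* Fix $\delta\in(0,1)$, put $g=\ell^{2/3}$, and call an epoch *tall* if it reaches level $\delta\ell$. By Lemmas 4–6, there is $K=K(\delta)$ such that the following hold outside an event of probability $o(e^{-\gamma\ell})$:

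- There are at most $\ell^2$ epochs.
- At most $K$ epochs are tall.
- The conclusion of Lemma 5 holds with this $g$ for every integer $h\in[0,\ell]$.

*Almost every level costs at least $\gamma$.* Suppose that these properties and the event in the lemma hold. Take $z\in(\delta\ell,\ell)$ at distance more than $g+2$ from $\delta\ell$ and from $H_e$ for every tall epoch $e$. This excludes a set of measure $o(\ell)$. Put $h=\lfloor z-g-1\rfloor$.

Let $e$ be the first epoch at a suboptimal policy $\sigma$ with $H_e>z$. Let $e'$ be the last earlier epoch with $H_{e'}>z$, if there is one. It is necessarily at $\sigma^*$. From the exit of $e'$, or from time $0$ if $e'$ does not exist, the level stays at most $h$ until $e$ starts. By Lemma 5, a pair of depth at most $h$ at either end of this interval has depth less than $z$ at the other end. There are three cases.

1. *There is no $e'$.* For large $\ell$, all initial depths are at most $h$. Hence all $x_i^e<z$, and $f_e(z)\ge\gamma$ by (8).

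2. *$y_{e'}<z$.* Then $f_{e'}(z)\ge\gamma$.

3. *$y_{e'}\ge z$.* The actions of $\sigma$ have depth less than $1$ at the start of $e$, so they had depth less than $z$ at the exit of $e'$. The only challenger of $\sigma^*$ with this property is $i=i_{e'}$, and so $\sigma=\sigma_i$. The displaced pair $\bar\imath$ is improving for $\sigma_i$. It had depth at most $1+B$ at the exit of $e'$, so $x^e_{\bar\imath}<z$. By (8), $f_{e'}(z)+f_e(z)\ge\gamma$.

Integrating over $z$ shows that the tall epochs have total cost at least $\gamma(1-\delta)\ell-o(\ell)$. By (11), any prescribed set of at most $K$ epoch indices has such a total cost with probability at most $(C\ell^2)^Ke^{-\gamma(1-\delta)\ell+o(\ell)}$. There are only polynomially many such sets among the first $\ell^2$ indices. A union bound, followed by $\delta\downarrow0$, completes the proof. $\square$

*4) Matching Lower Bounds:*

**Lemma 8.** *For all $T\ge1$, $\mathbb E[J^*-J^{\pi_T}]\ge c/T$. If $\beta_c<\infty$, then also $\Pr(\sigma(\pi_T)\ne\sigma^*)\ge T^{-\beta_c/\beta-o(1)}$.*

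*Proof.* By (6),

$$\mathbb E\big[1/p_i(k+1)-1/p_i(k)\mid\pi_k\big]\le m(e^B-1).\tag{12}$$

Jensen's inequality gives $\mathbb Ep_i(T)\ge c/T$. Applying this to a challenger of $\sigma^*$ proves the first claim.

*Change of measure.* In an epoch at $\sigma$, let $I$ be a set of challengers with finite coefficients, and choose $\lambda_i>\kappa_\sigma(i)/\beta$ for $i\in I$. Let $\mathcal Z$ be a disjoint, possibly empty, set of challengers of total probability $O(1/T)$. Put

$$Y=\exp\Big(\sum_{i\in I}\mathrm{sgn}(A^\sigma(i))\lambda_ix_i\Big).$$

Define $\widetilde{\Pr}$ by weighting each batch by $(Y_{k+1}/Y_k)\mathbb 1\{\text{no pair of }\mathcal Z\text{ occurs}\}$ and normalizing. The integrals in (9) are now positive. After enlarging $M_0$, the normalizer is therefore at least $1-O(1/T)$. For a stopping time $\tau\le T$ no later than the exit, and an event $E$ determined by time $\tau$, it follows that

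$$\Pr(E)\ge c\,\widetilde{\mathbb E}\big[\mathbb 1_E\,Y_0/Y_\tau\big].\tag{13}$$

The normalizer is also $1+O(\varepsilon)$. Hence Lemma 1 holds under $\widetilde{\Pr}$ for the challengers outside $\mathcal Z$, with $\nu_{\sigma,i}$ multiplied by $e^{-\mathrm{sgn}(A^\sigma(i))\lambda_i\beta D}$ when $i\in I$. The convex function in (3) is increasing beyond its positive root, so this multiplication reverses the sign of the first moment.

The bounds (6) and (12) remain valid with other constants. The proof of Lemma 2 therefore applies under $\widetilde{\Pr}$, with suitable small exponents and with "improving" and "worsening" exchanged on $I$.

*Starvation.* Let $\sigma\ne\sigma^*$ have a finite sum in (4). Every challenger then has $\nu_{\sigma,i}(D<0)>0$. Choose $M$ larger than all initial depths and steer to $\sigma$. Take $I$ to be its improving challengers and $\mathcal Z=\emptyset$.

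Under $\widetilde{\Pr}$, all challengers are worsening. For $M$ large, the epoch never ends with probability at least $3/4$. By the tilted version of (12) and Markov's inequality, with probability at least $1/2$ the epoch lasts $T$ further iterations and all $p_i$, $i\in I$, are then at least $c/T$. Equation (13) gives

$$\Pr(\sigma(\pi_T)=\sigma)\ge c\,T^{-\sum_{i\in I}\lambda_i}.$$

*Relapse.* Suppose that $\kappa_{\sigma^*}(i)+\kappa_{\sigma_i}(\bar\imath)<\infty$. Let $h=\log T-C_1$, with $C_1$ chosen below, and let $\tau$ be the first time the level reaches $h$. Use Lemma 4, Lemma 7 and (12) stopped at $\tau$. They show that, for large $T$, with probability at least $1/2$,

$$\tau\le Ce^h,\qquad\sigma(\pi_\tau)=\sigma^*,\qquad x_i(\tau)\le h+C.$$

From this time, take $I=\{i\}$ and let $\mathcal Z$ consist of all other challengers of $\sigma^*$. Under $\widetilde{\Pr}$, the pair $i$ is improving. By Lemma 2(a) and (b), it reaches depth at most $M_0$ within $Ce^h$ iterations with probability at least $1/2$. The constants in these time bounds do not depend on $C_1$, so we can choose $C_1$ to make the total elapsed time at most $T/2$. By (13), this recovery has true probability at least $cT^{-\lambda_i}$.

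Next steer to $\sigma_i$. The only challenger that must move is $\bar\imath$, and $\nu_{\sigma_i,\bar\imath}(D<0)>0$. Finally, repeat the starvation argument at $\sigma_i$ with $I=\{\bar\imath\}$ and the same $\mathcal Z$. This gives

$$\Pr(\sigma(\pi_T)=\sigma_i)\ge c\,T^{-\lambda_i-\lambda_{\bar\imath}}.$$

Use the construction that attains the minimum in (4), and let each $\lambda$ decrease to the corresponding $\kappa/\beta$. $\square$

We can now prove the main result. Write $R_T=\sum_{k<T}(J^*-J^{\pi_k})$.

**Theorem 9.** *Suppose that every policy is irreducible and that Assumptions 1 and 2 hold. For every $\beta>0$ and every $\pi_0$ with full support, Algorithm 1 satisfies the following.*

*(a) Almost surely, $\pi_T\to\sigma^*$ and $R_T/\log T\to\Gamma/\beta$.*

*(b) The expected suboptimality obeys*

$$\lim_{T\to\infty}\frac{\log\mathbb E[J^*-J^{\pi_T}]}{\log T}=-\min\Big\{1,\frac{\beta_c}\beta\Big\}.$$

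*(c) If $\beta<\beta_c$, then $\mathbb ER_T/\log T\to\Gamma/\beta$. If $\beta>\beta_c$, then $\mathbb ER_T=T^{1-\beta_c/\beta+o(1)}$.*

*Proof.* (a) Convergence was proved in Lemma 4. Fix a challenger $i$ of $\sigma^*$, and put $S_T=\sum_{k<T}p_i(k)$ and $b=\beta|\mu_{\sigma^*}(i)|$. Since $x_i\to\infty$, (6) and the conditional Borel–Cantelli lemma imply $S_T\to\infty$.

By Lemma 1, the increments of $x_i$ have conditional mean $(b+o(1))p_i$. By (6), their conditional second moment is $O(p_i)$. The martingale strong law gives $x_i(T)=(b+o(1))S_T$, and hence

$$S_{T+1}-S_T=e^{-(b+o(1))S_T}.$$

The increments of $e^{b'S_T}$ therefore tend to infinity if $b'>b$, and to zero if $0<b'<b$. Thus $S_T/\log T\to1/b$. Substituting in (1), and using $d^{\pi_k}\to d^{\sigma^*}$, proves (a).

(b) The lower bound follows from Lemma 8 and (7). For the upper bound, fix $\gamma<\bar\gamma$ and an integer $j\ge0$. Apply Lemma 4 from the first time that the event of Lemma 7 occurs with $\ell=j$. This gives

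$$\mathbb E\,\#\{k:\sigma(\pi_k)\ne\sigma^*,\ j\le u_k<j+1\}\le Ce^{(1-\gamma)j}.\tag{14}$$

Let $h=(1-\eta)\log T$ with $\eta\in(0,1)$, and put $f(\pi)=(J^*-J^\pi)\mathbb 1\{u(\pi)<h\}$. By (7), (14) and Lemma 4,

$$\mathbb E\sum_{k\ge0}f(\pi_k)\le Ch\,e^{(1-\gamma)_+h}.$$

Let $\tau$ be the first time that $u_k\ge h$. Lemma 4 gives $\Pr(\tau>T)\le2e^{-cT^\eta}$. After $\tau$, the policy first changes at time $\tau+W$, where $W$ is conditionally geometric with parameter at most $Ce^{-h}$. Given the past at $\tau$, the variable $W$ is independent of $(\pi_{\tau+W+j})_{j\ge0}$. Since $f(\pi_\tau)=0$,

$$\mathbb E[f(\pi_T);\tau\le T]=\sum_{j\ge0}\mathbb E\big[f(\pi_{\tau+W+j})\,\mathbb 1\{W=T-\tau-j\}\big]\le Ce^{-h}\,\mathbb E\sum_{k\ge0}f(\pi_k).$$

By (7) and Lemma 7, the event $u_T\ge h$ contributes at most $C(e^{-h}+e^{-\gamma h})$ to the expected suboptimality. Altogether,

$$\mathbb E[J^*-J^{\pi_T}]\le Ch\,e^{-\min\{1,\gamma\}h}+2e^{-cT^\eta}.$$

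Let $\eta\downarrow0$ and $\gamma\uparrow\bar\gamma$. Since $\min\{1,\bar\gamma\}=\min\{1,\beta_c/\beta\}$, this proves (b).

(c) For $\beta>\beta_c$, sum the estimate in (b). If $\beta<\beta_c$, then $\bar\gamma>1$. By (14), the total number $N$ of iterations with $\sigma(\pi_k)\ne\sigma^*$ then has finite mean. By (7),

$$R_T\le N+C+C\sum_{j=0}^{\lfloor\log T\rfloor}e^{-j}N_{j+1}.$$

By Lemma 4, the summands are uniformly bounded in $L^2$. Hence $R_T/\log T$ is uniformly integrable, and the limit in (a) also holds in expectation. $\square$

### B. Discussion: Assumptions 1 and 2

For a challenger $(s,a)$, the advantage $A^\sigma(s,a)$ is linear in the mean rewards, with coefficient $1$ on $r(s,a)$. For each transition kernel, Assumption 1 therefore fails only on finitely many hyperplanes of reward vectors.

Assumption 2 holds for a standard TD critic. Normalize $V^\sigma(s^\circ)=0$ and fix $V_{\max}\ge\max_\sigma\|V^\sigma\|_\infty$. Solve the average-reward Bellman equation of the batch's empirical Markov reward chain with the same normalization, which is tabular least-squares TD. Clip the solution to $[-V_{\max},V_{\max}]$ to obtain $\widehat V$. If the empirical chain is undefined or not irreducible, put $\widehat V=0$. For each visited pair, let $\widehat Q(s,a)$ be the average over its visits of the observed reward plus $\widehat V(s_{t+1})$.

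**Proposition 10.** *Under irreducibility and Assumption 1, this critic satisfies Assumption 2 for all sufficiently large $m$. As $m\to\infty$, we have $m\Gamma\to|\mathcal S|(|\mathcal A|-1)$. Moreover, $\beta_c$ converges in $(0,\infty]$ to the value given by (3) and (4) when $\nu_{\sigma,(s,a)}$ is replaced by the law of the TD error*

$$\xi=R-J^\sigma+V^\sigma(s')-V^\sigma(s),$$

*where the reward $R$ and next state $s'$ are generated by $(s,a)$.*

*Proof.* Under $\mathbb P^t$, a batch consists of two runs of $\sigma$ and one further transition. By the ergodic theorem, its empirical transition probabilities and mean rewards converge in probability to those of $\sigma$, uniformly in $t<m$. Hence $\widehat V\to V^\sigma$ and $\widehat Q(s,\sigma(s))\to J^\sigma+V^\sigma(s)$ in the same sense.

On $\{s_t=s\}$, the estimate $\widehat Q(s,a)$ uses only the transition at time $t$. Also, $m^{-1}\sum_{t<m}\mathbb P^t(s_t=s)\to d^\sigma(s)$. Thus $\nu_{\sigma,i}/m$ converges weakly to $d^\sigma(s)$ times the law of $\xi$, and all these measures have a common bounded support.

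It follows that $\mu_\sigma(i)/m\to d^\sigma(s)A^\sigma(i)$, which proves the first two claims. The integrals in (3), divided by $m$, also converge pointwise. The limit is strictly negative before its positive root and strictly positive after it, or is negative for all $\kappa>0$ if there is no root. Each adjustment coefficient therefore converges, and so does $\beta_c$. $\square$

### C. Discussion: Choosing the Step Size

Theorem 9 quantifies both sides of the tradeoff raised in [3]. Increasing $\beta$ reduces the almost sure asymptotic cumulative loss in proportion to $1/\beta$. The expected loss improves in the same way until $\beta$ reaches $\beta_c$. Beyond that point it is dominated by rare runs in which the data needed to correct a mistake almost stop arriving.

By Hoeffding's lemma, the limiting threshold in Proposition 10 is at least

$$\min_{\sigma,i}\frac{8|A^\sigma(i)|}{(1+\max_sV^\sigma(s)-\min_sV^\sigma(s))^2}.$$

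Any smaller step size therefore gives logarithmic expected loss once the batches are long enough.

Longer batches need not make larger steps safe. A sufficiently rare action that appears in a batch typically appears only once, so its noise is not averaged out. For example, take one state and two actions, one paying a Bernoulli$(3/4)$ reward and the other paying $1/2$. For the critic above and every $m\ge2$, the minimum in (4) is the positive root of

$$\tfrac34e^{-\kappa/2}+\tfrac14e^{\kappa/2}=1.$$

Hence $\beta_c=2\log3$. With $\beta=4\log3$, the expected suboptimality is $T^{-1/2+o(1)}$ for every fixed batch length $m\ge2$.

## IV. Conclusion

We found the exact convergence exponent of the on-policy update (2) in irreducible tabular MDPs without ties, for bounded critics that rank rare actions correctly on average. Every constant step size gives almost sure convergence. The expected cumulative loss is logarithmic below the explicit threshold (4) and polynomial above it.

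The constants in the proofs depend on the instance, and we claim no polynomial bound on the time needed to reach the asymptotic regime. At $\beta=\beta_c$ we determine only the exponent. The analysis uses the fact that unevaluated actions keep their probabilities. It does not cover other conventions for missing estimates, or function approximation that shares information across actions.
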